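# Minimax Rates for Active Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pool-based active linear regression when the noise level depends on the covariate in an unknown way. A learner sees $N$ standard Gaussian points in $\mathbb R^d$ and may request $n$ labels. The label of $x$ has variance $x^\top\Sigma x$, where $\Sigma$ is unknown and has rank at most $r$. Even for $r=1$ it was not known whether choosing the labels improves the rate, since the best active guarantee, $\widetilde O(1/n+d^2/n^2)$, is also the passive minimax rate. We determine the minimax risk for every rank, dimension and pool size and every budget $n\ge 40d$, up to absolute constants, one of which appears in an exponent. In particular, the number of labels needed to reach mean squared error $\varepsilon\operatorname{Tr}\Sigma$ is
$$\Theta\Big(\frac r\varepsilon+dr^2\log\Big(1+\frac1{r^2\varepsilon}\Big)\Big).$$
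For $r=1$, this replaces the term $d/\sqrt\varepsilon$ of earlier work by $d\log(1/\varepsilon)$. Our algorithm learns the variance up to a constant factor at successively finer scales. Our lower bound uses Hardy's inequality to show that a query raises the log-determinant of the posterior Fisher information by $O(1/r^2)$ on average.

## 1 Introduction and related work

When labels are expensive and of unequal quality, a statistician would like to buy only the reliable ones. This is easy if the noise level of each point is known. Usually it is not, and it must be learned from the same labels that serve to fit the model. We ask how much this costs, and how much of the benefit of choosing the points remains once the cost is paid.

A standard model for this question was studied by Chaudhuri et al. (2017). The covariates are Gaussian, the mean of a label is linear in the covariate $x$, and its standard deviation is $|\langle f,x\rangle|$ for an unknown vector $f$. When $\|f\|=1$, least squares has squared error of order $d/n$. Their active learner estimates $f$, queries points nearly orthogonal to the estimate, and reaches $1/n+d^2/n^2$ up to logarithms. Baby et al. (2023) then reached the same rate without choosing any label, and proved it optimal among passive methods up to logarithms. These results leave open whether active learning improves the rate in this model at all, and what the optimal active rate is. To our knowledge, the minimax rate was also unknown for variances of higher rank.

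Other works on heteroscedastic noise do not answer these questions. Antos et al. (2010) allocate samples among finitely many distributions. Sabato and Munos (2014) handle general noise by stratification, with guarantees that depend on a partition of the space. Weltz et al. (2023) consider variances $x^\top\Sigma x$ on a finite set of covariates. Their initial phase grows with the square of the ratio between the largest and smallest variances, and this ratio is unbounded here. Compton and Schramm (2026) treat passive regression with unknown variances that are unrelated to the covariates.

In this paper we settle the problem for every rank and every pool size. The minimax risk is a sum of three terms. Two of them are present even when the variance is known, and the third is the price of learning it. This price has a threshold. With fewer than $dr^2$ labels, no query strategy beats least squares by more than a constant factor. Beyond that point, the price decays exponentially in $n/(dr^2)$.

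The upper bound uses several known techniques. Fontaine et al. (2019) estimate finitely many variances up to a constant factor in a short pilot phase before committing a linear share of the budget. We need the same kind of estimate in the Loewner order. Repeatedly halving a ridge parameter and preconditioning with the previous estimate appear in Kapralov et al. (2014) and Kamath et al. (2019). Querying in shrinking bands goes back to margin-based active learning (Balcan et al., 2007), and its version by Gaussian rejection sampling to Diakonikolas et al. (2018). Our variance estimator is a clipped form of the spectral method of Chaudhuri et al. (2017).

The lower bound is of van Trees type (Gill and Levit, 1995). Chen et al. (2026) also track the Fisher information of the posterior under adaptive measurements, in quantum tomography. Quadratic dimension factors like our $r^2$ are known in derivative-free optimization and estimation (Shamir, 2013; Schmidt-Hieber and Koolen, 2023). The difficulty here is that the information in one label is unbounded, and the learner deliberately seeks the points where it is largest. We handle this by combining a log-determinant potential with Hardy's inequality.

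## 2 Setting and description of the problem

### 2.1 The model and the query protocol

The pool consists of independent points $X_1,\dots,X_N\sim\mathcal N(0,I_d)$, with hidden labels
$$Y_i=\langle\beta,X_i\rangle+\xi_i\sqrt{X_i^\top\Sigma X_i}.$$
The $\xi_i$ are independent standard Gaussians, independent of the pool. The vector $\beta\in\mathbb R^d$ and the nonzero positive semidefinite matrix $\Sigma$ are unknown, and $\operatorname{rank}\Sigma\le r$. The model of the introduction is $\Sigma=ff^\top$.

A learner knows $r$ and sees the pool. It reveals at most $n\le N$ labels, adaptively and possibly at random, and returns an estimate $\hat\beta$. The case $N=n$ is passive learning. We assume nothing about $\|\beta\|$, the scale of $\Sigma$, or the ratios of its eigenvalues.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\preceq$ is the Loewner order. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants.

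### 2.2 Definition of the risk and main result

We measure the error relative to the average noise variance $\operatorname{Tr}\Sigma$.

**Definition 1.** The minimax risk is
$$\mathcal R_r(n,N)=\inf_{\text{learners}}\ \sup_{\beta,\Sigma}\ \frac{\mathbb E\|\hat\beta-\beta\|^2}{\operatorname{Tr}\Sigma}.$$

The size of the pool enters through
$$\Phi_r(n,N)=\begin{cases}d^2/N^2&\text{if }r=1,\\[2pt] d/\big(N\log(en/d)\big)&\text{if }r=2,\\[2pt] (d/n)\,(n/N)^{2/r}&\text{if }r\ge3.\end{cases}$$

**Theorem 1.** *For all $1\le r\le d$ and $40d\le n\le N$,*
$$\frac rn+\Phi_r(n,N)+\frac dn\,e^{-45n/(dr^2)}\ \lesssim\ \mathcal R_r(n,N)\ \lesssim\ \frac rn+\Phi_r(n,N)+\frac dn\,e^{-cn/(dr^2)}.$$

Sections 3 and 4 establish the upper bound, and Section 5 the lower bound.

## 3 A passive baseline

The simplest learner runs ordinary least squares on points taken without selection.

**Proposition 1.** *The least squares estimate $\beta_{\rm LS}$ on the first $n_0\ge2d+7$ pool points satisfies $\mathbb E\|\beta_{\rm LS}-\beta\|^2\le31\,(d/n_0)\operatorname{Tr}\Sigma$.*

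This estimate ignores the structure of the noise, but it lets us remove the unknown location and scale. Call an instance *normalized* if $\|\beta\|^2+\operatorname{Tr}\Sigma\le1$.

**Lemma 1.** *Suppose that a learner with $n$ labels and $N$ pool points always returns a point of the unit ball, and has mean squared error at most $R$ on every normalized instance. Then for $n_0\ge2d+7$,*
$$\mathcal R_r(n+2n_0,N+2n_0)\le34R+68e^{-n_0/72}.$$

Both statements are proved in Appendix B. In Section 4 the instance is normalized.

## 4 A faster multiscale algorithm

### 4.1 Description of the algorithm

Suppose that we know $\Sigma+\lambda I$ up to a constant factor. We can then select points whose noise variance is of order at most $r\lambda$. Their labels are precise enough to estimate $\Sigma+(\lambda/2)I$ up to a constant factor, at a cost that does not depend on $\lambda$.

Points are selected by the *$(A,\tau)$-filter*, which keeps each point $x$ independently with probability $\exp(-x^\top Ax/(2\tau))$. For $\tau=\infty$ it keeps every point.

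**Lemma 2.** *For $A\succeq0$, the kept points are independent with law $\mathcal N(0,(I+A/\tau)^{-1})$. If $\operatorname{rank}A\le r$, $\operatorname{Tr}A\le2$ and $r\tau\le1$, a point is kept with probability at least $(r\tau/3)^{r/2}$.*

*Proof.* Multiplying the Gaussian density by the acceptance probability gives the stated law, with total mass $\det(I+A/\tau)^{-1/2}$. By the AM–GM inequality, this mass is at least $(1+2/(r\tau))^{-r/2}\ge(r\tau/3)^{r/2}$. ∎

Proposition 2 below fixes absolute constants $C_0\ge8$ and $C_1$. Set
$$m=\lceil C_0r^2(d+\log n)\rceil,\qquad b=C_1r,\qquad\rho_k=2^{-k},\qquad\lambda_k=\rho_k/r.$$
Let $K$ be the largest positive integer such that
$$Km\le n/2\qquad\text{and}\qquad\rho_K\ge3(16m/N)^{2/r},\tag{1}$$
and let $K=0$ if there is none.

Given pairs $(z_i,v_i)_{i\le m}$, let $\tilde v_i$ be $v_i$ clipped to $[-b,b]$, and define
$$\hat\theta=\frac1m\sum_i\tilde v_iz_i,\qquad\hat Q=\frac1{2m}\sum_i\tilde v_i^2(z_iz_i^\top-I),\qquad\hat M=[\hat Q-\hat\theta\hat\theta^\top]_r.\tag{2}$$
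Here $[\cdot]_r$ keeps the positive parts of the $r$ largest eigenvalues and sets the others to zero.

**Algorithm 1.** If $K=0$, return least squares on $n$ points, projected onto the unit ball. Otherwise proceed as follows, returning $0$ if a filter ever keeps too few points.

1. Set $\beta_0=0$ and $A_0=0$. Write $B_k=A_k+\lambda_kI$.
2. For $k=0,\dots,K-1$:
   - Apply the $(A_k,\lambda_k)$-filter to $\lceil2m(3/\rho_k)^{r/2}\rceil$ fresh points, and query the first $m$ kept points.
   - Map each labeled point $(x,y)$ to $z=B_k^{1/2}x/\sqrt{\lambda_k}$ and $v=(y-\langle\beta_k,x\rangle)/\sqrt{\lambda_k}$, and compute (2).
   - Set $\beta_{k+1}=\beta_k+B_k^{1/2}\hat\theta$ and $A_{k+1}=B_k^{1/2}\hat MB_k^{1/2}$.
3. Set $\rho=\rho_K$ and $\bar\rho=\max\{\rho,3(n/N)^{2/r}\}$. Let $\tau=\bar\rho/r$ if $\bar\rho\le1$, and $\tau=\infty$ otherwise. Apply the $(A_K,\tau)$-filter to $\lfloor N/2\rfloor$ fresh points, and query the first $n'=\lfloor n/6\rfloor$ kept points $x_1,\dots,x_{n'}$.
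4. Let $\Pi$ be the orthogonal projection onto an $r$-dimensional space containing the range of $A_K$. Put
$$q(x)=x^\top A_Kx+\lambda_K\|\Pi x\|^2+\rho,\qquad H=\mathbb E\big[xx^\top/q(x)\big],$$
where $x$ follows the known law of the points kept in step 3. Return the projection onto the unit ball of
$$\beta_K+H^{-1}\frac1{n'}\sum_{i=1}^{n'}\frac{x_i\,(y_i-\langle\beta_K,x_i\rangle)}{q(x_i)}.\tag{3}$$

The algorithm inspects each point once, so it also runs on a stream. Apart from linear algebra, it only needs the eigenvalues of $H$. These are one-dimensional integrals, since $1/q=\int_0^\infty e^{-tq}\,dt$.

### 4.2 Concentration of the estimates in one phase

Conditionally on the past, the pairs of phase $k$ are independent copies of
$$z\sim\mathcal N(0,I),\qquad v=\langle\theta,z\rangle+\xi\sqrt{z^\top Mz},\tag{4}$$
with $\theta=B_k^{-1/2}(\beta-\beta_k)$ and $M=B_k^{-1/2}\Sigma B_k^{-1/2}$. Every phase is therefore an instance of the original model, and constant accuracy in this instance is enough.

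**Proposition 2.** *The constants $C_0,C_1$ can be chosen so that the following holds. In model (4), if $\operatorname{rank}M\le r$ and $\|\theta\|^2+\operatorname{Tr}M\le3r$, then with probability at least $1-n^{-2}$,*
$$\|\hat\theta-\theta\|^2\le1/6\qquad\text{and}\qquad\|\hat M-M\|\le1/6.$$

The proof is in Appendix A.

### 4.3 Analysis of the risk of the algorithm

Write $\Delta_k=\beta-\beta_k$. The first lemma shows that errors do not accumulate across phases.

**Lemma 3.** *Algorithm 1 uses at most $n$ labels and $N$ pool points. With probability at least $1-1/n$, step 2 never runs short of points and, for all $1\le k\le K$,*
$$\tfrac12(\Sigma+\lambda_kI)\preceq B_k\preceq\tfrac32(\Sigma+\lambda_kI),\qquad\Delta_k\Delta_k^\top\preceq B_k,\qquad\operatorname{Tr}A_k\le2.\tag{5}$$

The second lemma bounds the error of the last step. For $r\le2$, the weights $1/q$ give an additional gain, because the few least noisy points carry much of the information.

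**Lemma 4.** *Let $K\ge1$. Condition on an outcome of step 2 satisfying (5), and on step 3 keeping enough points. The mean squared error of (3) is then at most $C(r+d\nu)/n$, where*
$$\nu=\sqrt{\rho\bar\rho}\ \ (r=1),\qquad\nu=\frac{\bar\rho}{\log(1+3\bar\rho/\rho)}\ \ (r=2),\qquad\nu=\bar\rho\ \ (r\ge3).$$

Substituting the value of $K$ gives the guarantee of the algorithm.

**Theorem 2.** *For $20d\le n\le N$ and every normalized instance, Algorithm 1 satisfies*
$$\mathbb E\|\hat\beta-\beta\|^2\lesssim\frac rn+\Phi_r(n,N)+\frac dn\,e^{-cn/(dr^2)}.$$

These three statements are proved in Appendix C. The upper bound of Theorem 1 follows by setting aside $2\lfloor n/4\rfloor$ points and labels for Lemma 1. This reduces $n$ and $N$ by at most a factor of two, which changes only the constants.

## 5 Lower bounds and discussion

### 5.1 The case of a known variance

Two obstacles remain even when $\Sigma$ is given. Along the range of $\Sigma$, a stronger signal comes with proportionally stronger noise. Along its kernel, precision is limited by the number of nearly noiseless points in the pool.

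**Theorem 3.** *For $d\le n\le N$, we have $\mathcal R_r(n,N)\gtrsim r/n+\Phi_r(n,N)$. This holds even for learners that know $\Sigma$.*

The proof is in Appendix D.1.

### 5.2 The price of an unknown variance

Suppose now that the learner may query any nonzero vector of $\mathbb R^d$, with fresh noise each time. If it knew $\Sigma$, it could query a basis of the kernel once and split the remaining labels among the other eigenvectors. It would reach risk $O(r/n)$ as soon as $n\ge2d$. Without knowing $\Sigma$, this is impossible.

**Theorem 4.** *Every learner making $n$ adaptive queries at arbitrary nonzero vectors satisfies*
$$\sup_{\beta,\Sigma}\frac{\mathbb E\|\hat\beta-\beta\|^2}{\operatorname{Tr}\Sigma}\ge\frac1{r(r+1)}\exp\Big(-\frac{45n}{dr^2}\Big).$$
*For $n\ge d$, the left-hand side is also at least $c\,(d/n)\,e^{-45n/(dr^2)}$.*

To see the idea, write $\Sigma=F^\top F$ with $F\in\mathbb R^{r\times d}$. A query $x$ carries Fisher information of order $xx^\top/\|Fx\|^2$. Hardy's inequality bounds the posterior mean of $\|Fx\|^{-2}$ by $(r-2)^{-2}$ times the information already held about $Fx$. A query can therefore multiply the information in one direction only by $1+O(1/r^2)$. For $r\le2$ Hardy's inequality fails, and we use a logarithmic substitute. The proof is in Appendix D.2. Theorems 3 and 4 together give the lower bound of Theorem 1.

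### 5.3 Label complexity and pool size

**Corollary 1.** *Let $0<\varepsilon\le1$. The smallest $n$ such that $\mathcal R_r(n,N)\le\varepsilon$ for some $N$ is of order*
$$\frac r\varepsilon+dr^2\log\Big(1+\frac1{r^2\varepsilon}\Big).$$
*For $r=1$, a budget of order $1/\varepsilon+d\log(1+1/\varepsilon)$ and a pool of order $1/\varepsilon+d/\sqrt\varepsilon$ are each necessary, and together sufficient.*

The proof is in Appendix D.3. For $r=1$ and $N=n$, Theorem 1 agrees with the passive rate of Baby et al. (2023). An optimal active learner thus needs no more points than a passive one, up to a constant, and can label far fewer. At $\varepsilon=1/d$, it uses about $d\log d$ labels instead of $d^{3/2}$.

For $r\ge3$, taking $N=n$ shows that the passive risk is of order $d/n$, so the structure of the noise does not improve the passive rate. Active learning then saves a factor of order $d/r$ in labels as $\varepsilon\to0$.

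## 6 Conclusion

We have determined the minimax risk of active linear regression with Gaussian covariates and an unknown quadratic variance of any rank. Choosing the labels improves the rate once the budget is well above $dr^2$, and not knowing the variance adds a number of labels that is only logarithmic in the accuracy. Our algorithm relies on the Gaussian law of the covariates and on a known bound on the rank. Removing these assumptions, and finding the exact constant in the exponent, remain open.

## References

Antos, A., Grover, V., and Szepesvári, C. (2010). Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411:2712–2728.

Baby, D., Das, A., Nagaraj, D., and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. *COLT*.

Balcan, M.-F., Broder, A., and Zhang, T. (2007). Margin based active learning. *COLT*.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

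Chaudhuri, K., Jain, P., and Natarajan, N. (2017). Active heteroscedastic regression. *ICML*, PMLR 70:694–702.

Chen, S., Gong, W., Ye, Q., and Zhang, Z. (2026). The log log jam in Gaussian state tomography. arXiv:2607.12983.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diakonikolas, I., Kane, D., and Stewart, A. (2018). Learning geometric concepts with nasty noise. *STOC*.

Fontaine, X., Perrault, P., Valko, M., and Perchet, V. (2019). Online A-optimal design and active linear regression. arXiv:1906.08509.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Kamath, G., Li, J., Singhal, V., and Ullman, J. (2019). Privately learning high-dimensional distributions. *COLT*.

Kapralov, M., Lee, Y. T., Musco, C., Musco, C., and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. *FOCS*.

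Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1).

Sabato, S. and Munos, R. (2014). Active regression by stratification. *NeurIPS*.

Schmidt-Hieber, J. and Koolen, W. (2023). Hebbian learning inspired estimation of the linear regression parameters from queries. arXiv:2311.03483.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 15:97–109.

Weltz, J., Fiez, T., Volfovsky, A., Laber, E., Mason, B., Nassif, H., and Jain, L. (2023). Experimental designs for heteroskedastic variance. *NeurIPS*.

## A Concentration arguments

Let $x$ be a centered Gaussian vector and let $A,B\succeq0$. The form $x^\top Ax$ is a nonnegative combination of squared standard Gaussians. The Minkowski and Cauchy–Schwarz inequalities therefore give
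$$\mathbb E[(x^\top Ax)(x^\top Bx)]\le3\,\mathbb E[x^\top Ax]\,\mathbb E[x^\top Bx],\qquad\mathbb E[(x^\top Ax)^4]\le105\,(\mathbb E[x^\top Ax])^4.\tag{6}$$
In model (4), with $Q=M+\theta\theta^\top$, we also have
$$\mathbb E[v^2\mid z]=z^\top Qz,\qquad\mathbb E[v^4\mid z]\le3(z^\top Qz)^2.\tag{7}$$

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose that $\mathbb E|W|^j\le\frac{j!}2VL^{j-2}$ for all integers $j\ge2$. Then, with probability at least $1-2e^{-t}$, the mean of $m$ independent copies of $W$ is within $\sqrt{2Vt/m}+Lt/m$ of $\mathbb EW$.

### Proof of Proposition 2

Fix a unit vector $u$ and let $g=\langle u,z\rangle$. Then $\mathbb E[vg]=\langle u,\theta\rangle$ and $\mathbb E[v^2(g^2-1)]=2u^\top Qu$. Since $\operatorname{Tr}Q\le3r$, the bounds (6) and (7) with Cauchy–Schwarz give, for any function $\varphi$,
$$\mathbb E\big[v^4|\varphi(g)|\big]\lesssim r^2\,(\mathbb E\varphi(g)^2)^{1/2}.\tag{8}$$

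*Bias.* We have $|v-\tilde v|\le v^4/b^3$ and $0\le v^2-\tilde v^2\le v^4/b^2$. Applying (8) for every $u$ yields
$$\|\mathbb E\hat\theta-\theta\|\lesssim r^2/b^3,\qquad\|\mathbb E\hat Q-Q\|\lesssim r^2/b^2.$$

*Fluctuations.* For $j\ge2$, we have $\mathbb Eg^{2j}\le(j!)^2$ and $\mathbb E(g^2-1)^{2j}\le1+(4j-1)!!\le16^j(j!)^2$. Hence
$$\mathbb E|\tilde vg|^j\le b^{j-2}(\mathbb Ev^4)^{1/2}j!\lesssim r\,b^{j-2}j!,$$
$$\mathbb E|\tilde v^2(g^2-1)|^j\le b^{2(j-2)}\,\mathbb E\big[v^4|g^2-1|^j\big]\lesssim r^2(4b^2)^{j-2}j!.$$

Take a $1/4$-net of the unit sphere with at most $9^d$ points. It determines the norms of vectors and of symmetric matrices up to a factor of two (Vershynin, 2018, Chapter 4). Apply Bernstein's inequality to both variables at every point of the net, with $t=d\log9+\log(4n^2)$. Then $t/m\le4/(C_0r^2)$. With probability at least $1-n^{-2}$,
$$\|\hat\theta-\theta\|\lesssim\frac1{C_1^3r}+\frac1{\sqrt{C_0r}}+\frac{C_1}{C_0r},\qquad\|\hat Q-Q\|\lesssim\frac1{C_1^2}+\frac1{\sqrt{C_0}}+\frac{C_1^2}{C_0}.$$
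Let $\gamma=1/60$. Choosing $C_1$ and then $C_0$ large enough, we obtain $\|\hat\theta-\theta\|\le\gamma/\sqrt r$ and $\|\hat Q-Q\|\le\gamma$.

*Rank truncation.* Since $\|\theta\|\le\sqrt{3r}$, we have $\|\hat\theta\hat\theta^\top-\theta\theta^\top\|\le4\gamma$. Thus $\|\hat Q-\hat\theta\hat\theta^\top-M\|\le5\gamma$. The matrix $M$ is positive semidefinite of rank at most $r$, so by Weyl's inequality every eigenvalue discarded in (2) has modulus at most $5\gamma$. Therefore $\|\hat M-M\|\le10\gamma=1/6$. ∎

## B Proofs for the passive baseline

### B.1 Proof of Proposition 1

Let $G=\sum_{i\le n_0}X_iX_i^\top$ and $G_1=G-X_1X_1^\top$. The Sherman–Morrison formula gives $\|G^{-1}X_1\|\le\|G_1^{-1}X_1\|$. Applying (6) conditionally on $G_1$,
$$\mathbb E\|\beta_{\rm LS}-\beta\|^2=n_0\,\mathbb E\big[(X_1^\top\Sigma X_1)\|G^{-1}X_1\|^2\big]\le3n_0\operatorname{Tr}\Sigma\cdot\mathbb E\operatorname{Tr}G_1^{-2}.$$
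The matrix $G_1$ is Wishart with $k=n_0-1\ge2d+6$ degrees of freedom. The inverse moment formula (von Rosen, 1988) gives
$$\mathbb E\operatorname{Tr}G_1^{-2}=\frac{d(k-1)}{(k-d)(k-d-1)(k-d-3)}\le\frac{8d}{k^2}.$$
The claim follows because $24(n_0/k)^2\le31$. ∎

### B.2 Proof of Lemma 1

Compute $\beta_{\rm LS}$ on $n_0$ points, and let $V=\operatorname{Tr}\Sigma+\|\beta-\beta_{\rm LS}\|^2$. Proposition 1 gives $\mathbb EV\le17\operatorname{Tr}\Sigma$. On $n_0$ further points, let $s^2$ be twice the mean of the squared residuals $W=(Y-\langle\beta_{\rm LS},X\rangle)^2$.

Condition on $\beta_{\rm LS}$. By (6) and (7), $\mathbb EW=V$ and $\mathbb EW^2\le9V^2$. A mean of $n_0$ independent copies of a nonnegative variable falls below $\mathbb EW-t$ with probability at most $\exp(-n_0t^2/(2\mathbb EW^2))$ (Maurer, 2003). Hence $\mathbb P(s^2<V)\le e^{-n_0/72}$, while $\mathbb Es^2=2V$.

Run the given learner on the remaining points with labels $(Y-\langle\beta_{\rm LS},X\rangle)/s$. Return $\beta_{\rm LS}$ plus $s$ times its output. If $s^2\ge V$, the transformed instance is normalized and the conditional mean squared error is at most $s^2R$. Otherwise the squared error is at most $2V+2s^2\le4V$. The mean squared error is thus at most $(2R+4e^{-n_0/72})\,\mathbb EV$. ∎

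## C Analysis of the multiscale algorithm

### C.1 Proof of Lemma 3

We may assume $K\ge1$. The algorithm uses at most $Km+n'\le n$ labels. By (1), the number of pool points used in step 2 is at most
$$3m\sum_{k<K}(3/\rho_k)^{r/2}\le\frac{3m}{\sqrt2-1}\,(3/\rho_K)^{r/2}\le\frac N2.$$

We prove (5) by induction. Phase $k$ needs three properties:
$$B_k\preceq\tfrac32(\Sigma+\lambda_kI),\qquad\operatorname{Tr}A_k\le2,\qquad\|\theta\|^2+\operatorname{Tr}M\le3r.$$
For $k=0$, they hold because $B_0=I/r$ and the instance is normalized. For $k\ge1$, they follow from (5), which gives $\|\theta\|\le1$ and $M\preceq2I$, together with $\operatorname{rank}M\le r$.

By Lemma 2, the expected number of kept points is at least $2m$. By Chernoff's bound, fewer than $m$ are kept with probability at most $e^{-m/4}\le n^{-2}$. Conditionally on which points are kept, the queried pairs follow (4). Except with a further probability $n^{-2}$, Proposition 2 then gives
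$$-\tfrac16B_k\preceq A_{k+1}-\Sigma\preceq\tfrac16B_k,\qquad\Delta_{k+1}\Delta_{k+1}^\top\preceq\tfrac16B_k.$$
Moreover,
$$\tfrac16B_k\preceq\tfrac14(\Sigma+\lambda_kI)\preceq\tfrac12(\Sigma+\lambda_{k+1}I).$$
This proves the first two claims of (5) at index $k+1$.

In particular, $A_{k+1}\preceq\frac32\Sigma+\frac12\lambda_{k+1}I$. Taking the trace over the range of $A_{k+1}$, which has dimension at most $r$, gives $\operatorname{Tr}A_{k+1}\le\frac32+\frac12\rho_{k+1}\le2$. A union bound over the $K\le n/2$ phases finishes the proof. ∎

### C.2 Proof of Lemma 4

Write $\lambda=\lambda_K$. Choose coordinates in which $A_K=\operatorname{diag}(a_1,\dots,a_r,0,\dots,0)$ and $\Pi$ projects onto the first $r$ axes. In this proof, $x_i$ denotes the $i$-th coordinate of a kept point $x$. These coordinates are independent centered Gaussians, with variance $s_i=(1+a_i/\tau)^{-1}$ for $i\le r$ and variance $1$ otherwise. Also
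$$q=\rho+\sum_{i\le r}(a_i+\lambda)x_i^2,$$
so $H$ is diagonal by symmetry.

*Reduction to $\operatorname{Tr}H^{-1}$.* Let $\Sigma'=\Sigma+\Delta_K\Delta_K^\top$. Its rank is at most $r+1$, and (5) gives $\Sigma'\preceq3B_K$. The residual $y-\langle\beta_K,x\rangle$ has conditional mean $\langle\Delta_K,x\rangle$ and conditional second moment $x^\top\Sigma'x$. The estimate (3) is therefore unbiased, and its mean squared error is at most
$$\frac1{n'}\sum_{i=1}^dH_{ii}^{-2}\;\mathbb E\Big[\frac{x_i^2\;x^\top\Sigma'x}{q^2}\Big].$$

Put $u=\Pi x$ and $w=x-u$, which are independent. Then
$$x^\top\Sigma'x\le2u^\top\Sigma'u+2w^\top\Sigma'w\le6(q-\rho)+2w^\top\Sigma'w.$$
The matrix $(I-\Pi)\Sigma'(I-\Pi)$ has norm at most $3\lambda$ and rank at most $r+1$, so $\mathbb E[w^\top\Sigma'w]\le6\rho$. Using independence for $i\le r$ and (6) for $i>r$, we get
$$\mathbb E[x_i^2\;x^\top\Sigma'x\mid u]\le\big(6(q-\rho)+36\rho\big)\,\mathbb E[x_i^2\mid u]\le36\,q\,\mathbb E[x_i^2\mid u].$$
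Since $q$ is a function of $u$, the mean squared error is at most $36\operatorname{Tr}(H^{-1})/n'$.

*The first $r$ coordinates.* Let $\rho^*=\min(\bar\rho,1)$, so that $\rho\le\rho^*$. We have
$$\sum_{i\le r}(a_i+\lambda)s_i\le3\rho^*,\qquad\sum_{i\le r}\frac1{s_i}\le\frac{3r}{\rho^*}.\tag{9}$$
For $\bar\rho\le1$, this follows from $a_is_i\le\tau=\bar\rho/r$ and $\sum_{i\le r}1/s_i=r+\operatorname{Tr}A_K/\tau$. For $\bar\rho>1$, it follows from $s_i=1$ and $\operatorname{Tr}A_K\le2$. In particular, $\mathbb Eq\le4\rho^*$. By Cauchy–Schwarz and (6),
$$H_{ii}\ge\frac{s_i^2}{\mathbb E[x_i^2q]}\ge\frac{s_i}{3\,\mathbb Eq},\qquad\text{so}\qquad\sum_{i\le r}H_{ii}^{-1}\le36r.$$

*The other coordinates.* For $i>r$ we have $H_{ii}=\mathbb E[1/q]$, and it remains to show that $\mathbb E[1/q]\gtrsim1/\nu$. For $r\ge3$, Jensen's inequality gives $\mathbb E[1/q]\ge1/(4\bar\rho)$. For $r\le2$, we use $q\le\rho+3\bar\rho\,\chi_r^2$, which follows from (9) with $\chi_r^2=\sum_{i\le r}x_i^2/s_i$. If $r=1$, then
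$$\mathbb E[1/q]\ge\frac{\mathbb P(\chi_1^2\le\rho/\bar\rho)}{4\rho}\gtrsim\frac1{\sqrt{\rho\bar\rho}}.$$
If $r=2$, the density of $\chi_2^2$ is bounded below on $[0,1]$, so
$$\mathbb E[1/q]\gtrsim\int_0^1\frac{dt}{\rho+3\bar\rho t}=\frac{\log(1+3\bar\rho/\rho)}{3\bar\rho}.\qquad∎$$

### C.3 Proof of Theorem 2

Let $t=n/m$. We first note that
$$\frac dn\,e^{-t/4}\lesssim\frac1n+\frac dn\,e^{-cn/(dr^2)}.\tag{10}$$
Indeed, if $\log n\le d$, then $m\lesssim dr^2$. Otherwise $r\le d<\log n$, so $m\lesssim\log^3n$ and $de^{-t/4}\lesssim1$.

*The case $K=0$.* The error is $O(d/n)$ by Proposition 1. By (1), either $t<2$ or $(16m/N)^{2/r}>1/6$. If $t<96$, then (10) concludes. If $t\ge96$, the second alternative holds. It forces $r\ge3$, because $16m/N\le1/6$. It also gives $(n/N)^{2/r}\gtrsim1$, so $d/n\lesssim\Phi_r$.

*The case $K\ge1$.* On the event of Lemma 3, step 3 keeps each point with probability at least $n/N$. It keeps at least $n/3\ge2n'$ points on average, and runs short with probability at most $e^{-n/24}$. The squared error never exceeds $4$, and projection onto the unit ball does not increase it. Lemmas 3 and 4 thus bound the mean squared error by $C(r+d\nu)/n$. Since $K$ is maximal, $K+1$ violates one of the two constraints in (1).

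Suppose that it violates the first. Then $\rho<2^{1-t/2}$. Since $\rho\ge3(m/N)^{2/r}$ and $t\ge2$,
$$\nu\le\bar\rho\le t^{2/r}\rho\le t^2\,2^{1-t/2}\lesssim e^{-t/4},$$
and (10) concludes.

Suppose that it violates the second. Then $\rho\lesssim(m/N)^{2/r}$, and hence $\bar\rho\asymp(n/N)^{2/r}$.

- If $r\ge3$, this gives $d\nu/n\lesssim\Phi_r$ directly.
- If $r=2$, then $\bar\rho/\rho\ge\max(1,ct)$, and $t\gtrsim n/(d+\log n)\ge\frac12\sqrt{n/d}$. So $\log(1+3\bar\rho/\rho)\gtrsim\log(en/d)$, and $d\nu/n\lesssim\Phi_2$.
- If $r=1$, then $d\nu/n\lesssim dm/N^2\lesssim(d^2+\log^2n)/N^2\lesssim\Phi_1+1/n$. ∎

## D Proofs of the lower bounds

We may assume that a pool-based learner queries exactly $n$ distinct points $x_1,\dots,x_n$, since it can ignore labels. Each query then has fresh noise, so Theorem 4 applies to such a learner. In both query models, the choice of a query depends only on past observations and on randomness independent of the parameters. The posterior is therefore proportional to the prior times the likelihoods of the observed labels.

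### D.1 Proof of Theorem 3

Let $\Sigma=\Pi/r$ for a fixed orthogonal projection $\Pi$ of rank $r$, and draw $\beta\sim\mathcal N(0,I)$. The posterior is Gaussian with covariance $(I+J)^{-1}$, where
$$J=\sum_{t\le n}\frac{x_tx_t^\top}{x_t^\top\Sigma x_t}.$$
The risk of the learner is thus at least $\mathbb E\operatorname{Tr}(I+J)^{-1}$. For any subspace $V$ of dimension $k$, with orthogonal projection $\Pi_V$,
$$\operatorname{Tr}(I+J)^{-1}\ge\frac{k^2}{k+\operatorname{Tr}(\Pi_VJ)}.\tag{11}$$
To see this, apply $e^\top(I+J)^{-1}e\ge1/(1+e^\top Je)$ to an orthonormal basis of $V$, and then use Cauchy–Schwarz.

Taking for $V$ the range of $\Pi$ gives $\operatorname{Tr}(\Pi J)=nr$, and the bound $r/(n+1)$. If $r>d/2$ this suffices, because $\Phi_r\le d/n$.

Assume now $r\le d/2$. Give each pool point the score
$$\alpha_i=\frac{\|(I-\Pi)X_i\|^2}{d\,X_i^\top\Sigma X_i}.$$
It is distributed as $(\chi^2_{d-r}/d)/(\chi_r^2/r)$, with independent numerator and denominator. Chernoff's bound gives $\mathbb P(\chi_r^2/r\le s)\le(es)^{r/2}$. By AM–GM, $\mathbb E(\chi_{d-r}^2)^r=\prod_{j<r}(d-r+2j)\le d^r$, so $\mathbb E(\chi^2_{d-r}/d)^{r/2}\le1$. Hence $\mathbb P(\alpha_i>t)\le(e/t)^{r/2}$.

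The $j$-th largest score in the pool therefore exceeds $e(3eN/j)^{2/r}$ with probability at most
$$\binom Nj\Big(\frac j{3eN}\Big)^j\le3^{-j}.$$
With probability at least $1/2$, it is thus at most $9e^3(N/j)^{2/r}$ for all $j$ simultaneously. The same bounds then hold among the queried points.

Let $\ell=\lfloor d/4\rfloor$. Let $V$ consist of the vectors of $\ker\Pi$ that are orthogonal to the $\ell$ queried points of largest score. Then $\dim V\ge d/4$, and on the event above,
$$\operatorname{Tr}(\Pi_VJ)\le9e^3d\,S,\qquad S=\sum_{j=\ell+1}^n(N/j)^{2/r}\ge1.$$
By (11), the risk is at least $cd/S$. Comparing the sum with an integral gives

- $S\lesssim N^2/d$ for $r=1$;
- $S\lesssim N\log(en/d)$ for $r=2$;
- $S\le3n(N/n)^{2/r}$ for $r\ge3$.

In each case $d/S\gtrsim\Phi_r$. ∎

### D.2 Proof of Theorem 4

*The prior.* Let $\Theta\in\mathbb R^{(r+1)\times d}$ have independent $\mathcal N(0,1/(rd))$ entries. Its first row is $\beta^\top$, its other rows form $F$, and $\Sigma=F^\top F$. Since $\mathbb E\operatorname{Tr}\Sigma=1$, the supremum in the theorem is at least the Bayes risk $\mathbb E\|\hat\beta-\beta\|^2$.

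*The observations.* For a query $x$, write $\Theta x=(\mu,v)\in\mathbb R\times\mathbb R^r$. We help the learner by revealing two numbers,
$$y=\mu+\xi\|v\|,\qquad y'=\xi'\|v\|,$$
where $\xi'$ is another independent standard Gaussian. Their likelihood is
$$L(\mu,v)=\frac1{2\pi\|v\|^2}\exp\Big(-\frac{(y-\mu)^2+y'^2}{2\|v\|^2}\Big).$$
Its score at the true parameter is
$$a=\nabla\log L=\Big(\frac\xi{\|v\|},\ (\xi^2+\xi'^2-2)\frac v{\|v\|^2}\Big),\qquad\|a\|^2=\frac\zeta{\|v\|^2},$$
with $\zeta=\xi^2+(\xi^2+\xi'^2-2)^2$. Given $\Theta$ and the past, $a$ has mean zero. Gaussian moments give $\mathbb E\zeta=5$ and $\mathbb E[\zeta\xi'^2]=13$.

*The potential.* Let $\mathbb E_t$ denote expectation given the learner's randomness, including any pool, and the first $t$ pairs of observations. Let $p_t$ be the posterior density of $\Theta$, and define
$$S_t=\nabla\log p_t(\Theta)\in\mathbb R^{(r+1)\times d},\qquad P_t=\mathbb E_t[S_t^\top S_t]\in\mathbb R^{d\times d}.$$
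Then $P_0=r(r+1)d\,I$. If the next query is $x$, Bayes' rule gives $S_{t+1}=S_t+ax^\top$.

Almost surely $y'\ne0$. In that case $\sqrt L$, extended by zero at $v=0$, is a bounded $C^1$ function with bounded gradient. The same is then true of $\sqrt{p_t/p_0}$. It follows that $P_t$ is finite and that $p_t$ and $\nabla p_t$ have Gaussian decay. Integration by parts gives, for every $C^1$ function $\varphi$ with bounded gradient,
$$\mathbb E_t[\nabla\varphi(\Theta)]=-\mathbb E_t[\varphi(\Theta)S_t].\tag{12}$$

Take $\varphi=\langle u,\beta-\hat\beta\rangle$, for any estimate $\hat\beta$ available at time $t$, and pair the first row of (12) with a vector $h$. By Cauchy–Schwarz,
$$\langle u,h\rangle^2\le\mathbb E_t\big[\langle u,\beta-\hat\beta\rangle^2\big]\;h^\top P_th.$$
Taking $u=h$ shows that $P_t$ is invertible. Taking $h=P_t^{-1}u$ and summing over an orthonormal basis gives
$$\mathbb E_t\|\hat\beta-\beta\|^2\ge\operatorname{Tr}P_t^{-1}\ge d\,(\det P_t)^{-1/d}.\tag{13}$$
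It remains to control the growth of the determinant.

**Lemma 5.** *For every $t$, there is an integrable random variable $U_t$ such that $\log\det P_{t+1}-\log\det P_t\le U_t$ and $\mathbb E_tU_t\le45/r^2$.*

*Proof.* Multiplying the query $x$ by a known positive number multiplies both observations by that number, and leaves the posterior unchanged. We may therefore assume $x^\top P_t^{-1}x=1$.

Let $h_1=P_t^{-1}x$, and complete it to a basis $h_1,\dots,h_d$ that is orthonormal for the inner product defined by $P_t$. Then $\langle h_1,x\rangle=1$, and $\langle h_j,x\rangle=0$ for $j\ge2$. Put $D_j=h_j^\top P_{t+1}h_j$. Hadamard's inequality gives
$$\log\det P_{t+1}-\log\det P_t\le\sum_j\log D_j\le\log D_1+\sum_{j\ge2}(D_j-1).$$
For $j\ge2$ we have $S_{t+1}h_j=S_th_j$, so $\mathbb E_tD_j=1$. It thus suffices to bound $\log D_1$ by an integrable variable of conditional mean at most $45/r^2$, where
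$$D_1=\mathbb E_{t+1}\|S_th_1+a\|^2.$$

Let $G:\mathbb R^r\to\mathbb R^r$ be bounded and $C^1$, with bounded derivative. Apply (12) to $\varphi=G_i(Fx)$, pair the row corresponding to the $i$-th row of $F$ with $h_1$, and sum over $i$. Since $\langle h_1,x\rangle=1$ and $\mathbb E_t\|S_th_1\|^2=1$, Cauchy–Schwarz yields
$$\mathbb E_t[\operatorname{div}G(v)]\le\big(\mathbb E_t\|G(v)\|^2\big)^{1/2}.\tag{14}$$

*The case $r\ge3$.* For $s>0$, take $G(v)=v/(\|v\|^2+s)$. Then
$$\operatorname{div}G(v)\ge\frac{r-2}{\|v\|^2+s},\qquad\|G(v)\|^2\le\frac1{\|v\|^2+s}.$$
Inserting these in (14) and letting $s\to0$ gives Hardy's inequality in the form $\mathbb E_t\|v\|^{-2}\le(r-2)^{-2}$. In particular, $a$ is square integrable. Since $a$ is centered given $\Theta$ and the past,
$$\mathbb E_tD_1=1+5\,\mathbb E_t\|v\|^{-2}\le1+\frac5{(r-2)^2}\le1+\frac{45}{r^2}.$$
We conclude with $\log D_1\le D_1-1$.

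*The case $r\le2$.* Here we use the extra observation. We have $\|a\|^2=\zeta\xi'^2/y'^2$, and $y'$ is known at time $t+1$. Hence
$$D_1\le W\,(1+y'^{-2}),\qquad W=2\,\mathbb E_{t+1}\big[\|S_th_1\|^2+\zeta\xi'^2\big],\qquad\mathbb E_tW=28.$$
Since $y'^2\ge\xi'^2v_1^2$, it follows that
$$\log D_1\le\log28+\Big(\frac W{28}-1\Big)+\log(1+\xi'^{-2})+\log(1+v_1^{-2}).\tag{15}$$

We have $\int_{\mathbb R}\log(1+w^{-2})\,dw=2\pi$. The density of $\xi'$ is at most $1/\sqrt{2\pi}$, so $\mathbb E\log(1+\xi'^{-2})\le\sqrt{2\pi}$. For the last term, apply (14) to the field whose only nonzero component is
$$G_1(v)=\int_0^{v_1}\log\Big(1+\frac1{w^2+s}\Big)\,dw.$$
It satisfies $|G_1|\le\pi$. Letting $s\to0$ gives $\mathbb E_t\log(1+v_1^{-2})\le\pi$. The right-hand side of (15) thus has conditional mean at most $\log28+\sqrt{2\pi}+\pi<9\le45/r^2$.

In both cases the bounding variable is bounded below by a constant and has bounded conditional mean, so it is integrable. ∎

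*End of the proof.* By (13), Lemma 5 and Jensen's inequality,
$$\mathbb E\|\hat\beta-\beta\|^2\ge\frac d{(\det P_0)^{1/d}}\;\mathbb E\exp\Big(-\frac1d\sum_{t<n}U_t\Big)\ge\frac1{r(r+1)}\exp\Big(-\frac{45n}{dr^2}\Big).$$
This is the first claim.

If $n\ge dr^2$, the second claim follows from $1/(r(r+1))\ge d/(2n)$. If $d\le n<dr^2$, apply the first claim with the rank $r'=\lceil\sqrt{n/d}\,\rceil\le r$. Since $n/d\le r'^2\le4n/d$, it gives the lower bound $e^{-45}d/(8n)$. ∎

### D.3 Proof of Corollary 1

For $n<d$ the risk is infinite. Indeed, the matrix $J$ of Appendix D.1 is then singular, so the prior $\mathcal N(0,s^2I)$ has Bayes risk at least $s^2$ for every $s$. We may thus assume $n\ge d$, where Theorems 3 and 4 apply.

Put $u=n/(dr^2)$ and $z=1/(r^2\varepsilon)$. If the risk is at most $\varepsilon$, Theorem 3 gives $n\gtrsim r/\varepsilon$. Theorem 4 gives $cz\le ue^{45u}\le e^{46u}-1$, so $u\gtrsim\log(1+z)$.

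Conversely, let $n$ be at least a large constant times $r/\varepsilon+dr^2\log(1+z)$. Then $n\ge40d$, because $r^2\log(1+z)\ge\log2$. Moreover, $ue^{cu}\ge(e^{cu}-1)/c$ is at least a large constant times $z$. The first and third terms of the upper bound in Theorem 1 are then as small a multiple of $\varepsilon$ as required, and $\Phi_r(n,N)\to0$ as $N\to\infty$.

For $r=1$, the remaining conditions are $N\ge n$ and $d^2/N^2\lesssim\varepsilon$. Since $\log(1+1/\varepsilon)\lesssim1/\sqrt\varepsilon$, they amount to $N\gtrsim1/\varepsilon+d/\sqrt\varepsilon$. ∎
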